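# Efficient Nearest Neighbor Prototype Selection Cannot Beat Random Guessing in the Worst Case, Unless NP ⊂ SUBEXP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nock and Sebban [NS00] argued that, in the worst case, efficient prototype selection is little better than no filtering or random filtering. We prove a strong form of this claim for the nearest neighbor rule. Fix $\epsilon>0$, and consider two-class samples of $N$ examples that are classified without error by some $N^\epsilon$ of their members. Unless $NP\subset SUBEXP$, every polynomial-time selection algorithm fails on some such sample: its prototypes misclassify at least half of the examples it discards, up to an additive $N/\log N$. This holds however many prototypes it keeps, and even when the examples have only $polylog(N)$ Boolean variables. With the weaker promise that $\epsilon N$ prototypes suffice, and an additive term $\epsilon N$, the same conclusion holds unless $P=NP$.

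## 1 Introduction

A nearest neighbor classifier stores its learning sample, so its cost grows with the amount of data. The classical remedy, due to Hart [Har68], is to keep a few examples, called prototypes, and to discard the others. Many heuristics do this [Ska94, WM97]. They are judged by how many examples they discard and by how much accuracy they preserve.

Nock and Sebban [NS00] asked what an efficient selection algorithm can guarantee. Their thesis was that its worst case is close to that of trivial filtering. They studied two exact requirements on the prototypes: preserving the informative variables, and preserving the smallest consistent concepts.

For the nearest neighbor rule, the known hardness results also concern an exact requirement, namely that no example be misclassified. Finding the smallest such subset is NP-hard [Wil91, Zuk10]. Gottlieb, Kontorovich and Nisnevitch [GKN14] proved it hard to approximate, within a ratio which in terms of the sample size is $2^{\log^{1-o(1)}N}$. Flores-Velazco and Mount [FM20] treat variants with a margin.

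These results leave the practical question open. A user will gladly accept a few errors, and many more prototypes than necessary, in exchange for a large reduction of the data. The statistical theory also allows errors [DGL96, Chapter 19; GHS05]. Suppose that a tiny subset classifies the whole sample correctly. Can one efficiently discard half of the sample and still classify 90% of the discarded examples? Can one discard 1% and classify 51% of those?

We show that both answers are negative unless $NP\subset SUBEXP$. For every $\epsilon>0$, it is then hard to distinguish the following two cases:

- some $N^\epsilon$ prototypes classify all $N$ examples correctly;
- every set $P$ of prototypes misclassifies at least $(N-|P|)/2-N/\log N$ examples.

In the second case a subset is right on the examples it contains, and on the others it does essentially no better than a coin. For subsets of size $o(N)$ this is optimal, since one prototype of the majority class makes at most $N/2$ errors. We know of no earlier result excluding any constant error rate for algorithms allowed polynomially more prototypes than a perfect solution needs. We also treat the $K$-nearest neighbor rule, and give a version with a weaker promise that assumes only $P\neq NP$. All results are worst-case statements in which the number of variables grows with $N$.

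The proof follows the plan of [NS00]: a basic hardness theorem for a covering problem, then a *self-improving reduction* [Aro94]. We use none of their results. In particular, their Lemma 1 takes the optimum of Min-Set-Cover to be multiplicative under products, which it is not: the vertices of a triangle need two edges to be covered, but three products $e\times e$ cover all pairs of vertices.

Our basic theorem combines two known ideas. One is the local decoding of tensor codes from their values on a small random grid, due to Gopalan, Guruswami and Raghavendra [GGR11] and to Hemenway, Ron-Zewi and Wootters [HRW17]. The other is Umans' use of dispersers to amplify the gap of a minimization problem [Uma99].

The self-improving step arranges copies of the covering instance in a tree. Examples come in twins of opposite classes, a device also used in [GKN14]. Two discarded twins are both correct only when two prototypes of opposite classes tie for the lowest cost. The prototypes which create ties at one level of the tree destroy ties at the next, and when the covering instance is hard they destroy almost all of them.

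Section 2 gives definitions and the results we quote. Section 3 proves the basic theorem. Section 4 contains the amplification lemma, the main theorem and its consequences.

## 2 Preliminary

A learning sample $LS$ has $N$ examples. Each consists of an observation in $\{0,1\}^n$ and a class, positive or negative. We use the Hamming distance, which orders neighbors exactly as the Euclidean distance does.

A nonempty set $P\subseteq LS$ gives each example the class of its nearest member of $P$. We write $\mathrm{err}(P)$ for the number of misclassified examples, and call $P$ *consistent* if $\mathrm{err}(P)=0$. In our samples, no example is equidistant from two examples of opposite classes, so no tie-breaking rule is needed. Hart's problem is the following.

> **Name:** Min-NN-PS.
> **Instance:** a learning sample $LS$.
> **Solution:** a consistent subset $P\subseteq LS$.
> **Measure:** $|P|$.

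Logarithms are in base 2, and $[\,\cdot\,]$ is the indicator of a condition. We let $SUBEXP=\bigcap_{\eta>0}DTIME[2^{n^\eta}]$. The hypothesis $NP\not\subset SUBEXP$ follows from the Exponential Time Hypothesis. We use three published theorems.

**Theorem 1.** [AS98, ALM+98] *There are a constant $\kappa>0$ and a polynomial-time map from Boolean formulas to 3-CNF formulas with the following property. Satisfiable formulas are mapped to satisfiable formulas. Unsatisfiable formulas are mapped to $\kappa$-unsatisfiable formulas, in which every assignment violates at least a fraction $\kappa$ of the clauses.*

**Theorem 2.** [GUV09] *For all positive integers $\nu,e$ with $2e\le\nu$ and all $0<\zeta<1$, there is a polynomial-time computable map $\mathrm{Ext}:\{0,1\}^\nu\times\{0,1\}^d\to\{0,1\}^e$, with $d=O(\log(\nu/\zeta))$, that has the following property. If $g$ is uniform on a set of at least $2^{2e}$ strings, and $y$ is independent and uniform, then $\mathrm{Ext}(g,y)$ is within total variation distance $\zeta$ of uniform.*

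**Theorem 3.** [ALM+98, Raz98] *For every $\beta>0$ there is a finite alphabet $\Sigma$ for which the following is NP-hard. Given a graph with a set of allowed pairs in $\Sigma^2$ on each edge, distinguish the case where some labeling of the vertices satisfies all edges from the case where every labeling satisfies at most a fraction $\beta$ of them.*

## 3 The Hardness of Approximating a Covering Problem

Our intermediate problem is a form of depth-three Minimum Monotone Satisfying Assignment [ABMP01, DS04].

> **Name:** Min-View-Cover.
> **Instance:** a set $U$ of at least two *items*, a nonempty set $T$ of *tests*, and for each test $\tau$ a family $\mathcal A_\tau$ of subsets of $U$, called its *views*.
> **Solution:** a *cover*, that is, a set $S\subseteq U$ which satisfies every test. Here $S$ *satisfies* $\tau$ if it contains some view of $\tau$.
> **Measure:** $|S|$.

An instance has *size bound* $B$ if the integer $B\ge2$ is at least $|T|$ and at least $\sum_\tau|\mathcal A_\tau|$. It is *$\delta$-sound* if every $S$ with $|S|\le(1-\delta)|U|$ satisfies at most $\delta|T|$ tests. Write $\mathrm{sat}(S)$ for the fraction of tests that $S$ satisfies. In a $\delta$-sound instance, every $S\subseteq U$ obeys

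$$\Big(1-\frac{|S|}{|U|}\Big)\,\mathrm{sat}(S)\le\delta. \tag{1}$$

**Theorem 4.** *There is an absolute integer constant $c_0\ge1$ such that the following holds for all fixed integers $A\ge1$, $D\ge2$ and all sufficiently large $m$. Put $B=2^{\lceil m^{2/D}\rceil}$. From a 3-CNF formula $\psi$ with at most $m$ variables and at most $m$ clauses, one can build in time $poly(B)$ an instance of* Min-View-Cover *with size bound $B$ and $m^A\le|U|<2m^A$, such that:*

1. *if $\psi$ is satisfiable, there is a cover of size at most $m^{c_0}$;*
2. *if $\psi$ is $\kappa$-unsatisfiable, the instance is $(1/m)$-sound.*

*Proof.* Put $\delta=1/m$ and $h=\lceil m^{1/D}\rceil$. Let $F$ be a field whose size $q$ is a power of two with $2h\le q<4h$. Fix $I\subseteq F$ of size $h$, and identify the variables of $\psi$ with distinct points of $I^D$. Let $\mathcal G$ be the set of univariate polynomials over $F$ of degree less than $h$. We regard them as strings of $h\log q\le m$ bits.

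*Items.* Let $U=\{0,1\}^e$, where $e=\lceil A\log m\rceil$. For large $m$ we have $2e\le h\log q$. Apply Theorem 2 with $\nu=h\log q$ and $\zeta=\delta/2$, and define for $g\in\mathcal G$

$$\Gamma(g)=\{\mathrm{Ext}(g,y):y\in\{0,1\}^d\}\subseteq U.$$

Then $|\Gamma(g)|\le m^{c_0-1}$ for an absolute constant $c_0$. For $S\subseteq U$, put $\Lambda(S)=\{g\in\mathcal G:\Gamma(g)\subseteq S\}$. We have

$$|S|\le(1-\delta)|U|\quad\Longrightarrow\quad|\Lambda(S)|<|U|^2. \tag{2}$$

Otherwise, Theorem 2 would give a distribution supported in $S$ and within distance $\delta/2$ of uniform.

*Tests.* Put

$$b=\lceil\log(2m|U|^4)\rceil,\qquad w=\lceil\kappa^{-1}(b^D\ln q+\ln 2m)\rceil .$$

Both are $polylog(m)$. A test is any sequence of $b$ elements of $F$ followed by any sequence of $w$ clauses of $\psi$. Let $R\subseteq F$ be the set of field elements in the test. The *lines of the test* are the sets

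$$\{(z_1,\dots,z_{i-1})\}\times F\times\{\mathbf r\},$$

where $z=(z_1,\dots,z_D)$ is a variable occurring in one of the $w$ clauses, $1\le i\le D$, and $\mathbf r\in R^{D-i}$. There are at most $3wDb^{D-1}$ of them. Their union contains $R^D$ and all the variables of the $w$ clauses.

*Views.* A *labeling* of a test is a function $f$ from the union of its lines to $F$ such that:

- on each line of the test, $f$ is a polynomial of $\mathcal G$ in the free coordinate;
- on the variables of the $w$ clauses, $f$ takes values in $\{0,1\}$ which satisfy these clauses.

Each labeling gives one view: the union of the sets $\Gamma(g)$ over the polynomials $g$ of its lines.

There are at most $q^bm^w$ tests, each with at most $q^{3hwDb^{D-1}}$ labelings. The product of these numbers is $2^{m^{1/D}polylog(m)}\le B$, and everything can be enumerated in time $poly(B)$.

*Proof of 1.* Extend a satisfying assignment to a polynomial $f:F^D\to F$ of degree less than $h$ in each coordinate. Its restriction is a labeling of every test. So the union of the sets $\Gamma(g)$, over the restrictions $g$ of $f$ to all axis-parallel lines, is a cover. There are $Dq^{D-1}=O(m^{1-1/D})$ such lines, hence at most $m$. The cover has size at most $m^{c_0}$.

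*Proof of 2.* Fix $S$ with $|S|\le(1-\delta)|U|$, put $\Lambda=\Lambda(S)$, and draw a uniform test. Call $R$ *good* if no two distinct polynomials of $\Lambda$ agree on all of $R$. Two distinct polynomials of $\mathcal G$ agree on fewer than $h\le q/2$ points. By (2), the probability that $R$ is not good is at most $|U|^42^{-b}\le\delta/2$.

Fix a good $R$. To each table $\sigma:R^D\to F$ we associate a Boolean assignment $a_\sigma$ of all the variables of $\psi$. For a variable $z$, define functions $f_i:R^{D-i}\to F$ for $0\le i\le D$, starting from $f_0=\sigma$. Given $f_{i-1}$ and $\mathbf r\in R^{D-i}$, at most one $g\in\Lambda$ satisfies

$$g(\rho)=f_{i-1}(\rho,\mathbf r)\quad\text{for all }\rho\in R.$$

Set $f_i(\mathbf r)=g(z_i)$ if such a $g$ exists, and $f_i(\mathbf r)=0$ otherwise. The last function $f_D$ is a single field element, and we put $a_\sigma(z)=[f_D=1]$. The assignment $a_\sigma$ does not depend on the clauses of the test.

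Suppose $S$ contains the view of a labeling $f$. Then the polynomials of all its lines belong to $\Lambda$. Let $\sigma$ be the restriction of $f$ to $R^D$. For each variable $z$ of the $w$ clauses, induction on $i$ gives

$$f_i(\mathbf r)=f(z_1,\dots,z_i,\mathbf r)\quad\text{for all }\mathbf r\in R^{D-i}.$$

Thus $a_\sigma(z)=f(z)$, and $a_\sigma$ satisfies the $w$ clauses.

There are at most $q^{b^D}$ tables $\sigma$, and each $a_\sigma$ violates at least a fraction $\kappa$ of the clauses of $\psi$. Given a good $R$, the test is therefore satisfied with probability at most $q^{b^D}(1-\kappa)^w\le\delta/2$. Hence $\mathrm{sat}(S)\le\delta$. □

Since $c_0$ does not depend on $A$, the gap is almost linear in the number of items. It is tiny compared with $B$, however. The next section removes this loss.

## 4 The Hardness of Approximating Prototype Selection

The amplification lemma raises the gap to a power $t$, while the size bound $B$ contributes only a fixed power to the size of the sample.

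**Lemma 1.** *Take an instance of* Min-View-Cover *with size bound $B$, and an integer $t\ge1$. In time $poly(|U|^t,B)$ one can build a sample of $N$ distinct examples over $n=poly(|U|,t,\log B)$ Boolean variables, where*

$$2|U|^t|T|B^2\le N\le3|U|^t|T|B^2,$$

*such that:*

1. *if the instance has a cover of size at most $k$, with $k\ge2$, then the sample has a consistent subset of size at most $3k^t|T|B^2$;*
2. *if the instance is $\delta$-sound, with $\delta\ge1/B$, then every nonempty subset $P$ has*
$$\mathrm{err}(P)\ge\frac{N-|P|}{2}-t\delta N.$$

*Proof.* We define the examples and a cost function, realize the cost by Hamming distances, and then prove the two claims.

*Sites and candidates.* The set of *sites* is

$$X=U^t\times T\times\{1,\dots,B^2\}.$$

A site $x$ has a *path* $u=(u_1,\dots,u_t)$, a test $\theta$ and a copy number. It contributes two examples, its *twins*: a positive one $x^+$ and a negative one $x^-$.

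The other examples are called *candidates*. One is the *root*, of level $-1$. For $0\le j<t$, the candidates of level $j$ are the triples $(v,\tau,\alpha)$ with $v\in U^j$, $\tau\in T$ and $\alpha\in\mathcal A_\tau$. A candidate is positive if its level is even, and negative otherwise. The number of candidates is at most

$$1+B\sum_{j<t}|U|^j\le B|U|^t\le|X|/B. \tag{3}$$

This gives the bounds on $N$.

*Costs.* Name the tests by distinct strings of $\lambda=\lceil\log B\rceil$ bits, and let $\mathrm{ham}(\tau,\theta)$ be the Hamming distance between two names. For a site $x$ with path $u$ and test $\theta$, and a candidate $c=(v,\tau,\alpha)$ of level $j$, define the *depth* and the *mismatch*

$$\mathrm{dep}(x,c)=j+[u_{j+1}\in\alpha],$$

$$\mu(x,c)=\sum_{i\le j}[v_i\ne u_i]+[u_{j+1}\notin\alpha]\,\mathrm{ham}(\tau,\theta).$$

For the root, both are $0$. We say that $c$ *matches* $x$ if $\mu(x,c)=0$. So $(v,\tau,\alpha)$ matches $x$ exactly when $v$ is a prefix of $u$ and one of the following holds:

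- $u_{j+1}\in\alpha$, in which case the depth is $j+1$;
- $u_{j+1}\notin\alpha$ and $\tau=\theta$, in which case the depth is $j$.

We always have $\mu\le\Delta$, where $\Delta=t+\lambda$. Put $M(c)=t+1$ if $c$ is positive, and $M(c)=(t+1)(\Delta+1)$ if $c$ is negative. The *cost* of $c$ at $x$ is

$$\pi(x,c)=t-\mathrm{dep}(x,c)+M(c)\,\mu(x,c).$$

A candidate matches $x$ if and only if its cost is at most $t$. We also need the following property.

> **(C)** If a positive and a negative candidate have the same cost at $x$, then both match $x$, with a common depth $p<t$. One of them has the form $((u_1,\dots,u_p),\theta,\alpha)$.

To see this, note that a positive candidate costs at most $t+(t+1)\Delta$. This is less than the cost of any negative candidate that does not match. So the negative candidate matches, the common cost is at most $t$, and the positive one matches too. They then have the same depth $p$, so their levels lie in $\{p-1,p\}$. Their classes differ, so one of them has level $p$, and $p<t$. That candidate matches with depth equal to its level, which forces its test to be $\theta$.

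*The cost as a sum of products.* We claim that

$$\pi(x,c)=\sum_{i=1}^r\xi_i(x)\chi_i(c) \tag{4}$$

for some $r=poly(|U|,t,\lambda)$ and efficiently computable functions $\xi_i,\chi_i$ with values in $\{0,1\}$.

For a candidate of level $j\ge0$ we have $t-\mathrm{dep}(x,c)=(t-j-1)+[u_{j+1}\notin\alpha]$. The number $t-j-1$, or $t$ for the root, depends on $c$ alone and takes $t$ terms. For the other parts, let $i$ range over $\{1,\dots,t\}$ and $a$ over $U$:

$$[u_{j+1}\notin\alpha]=\sum_{i,a}[u_i=a]\cdot[j=i-1,\ a\notin\alpha],$$

$$\sum_{i\le j}[v_i\ne u_i]=\sum_{i,a}[u_i=a]\cdot[j\ge i,\ v_i\ne a],$$

$$[u_{j+1}\notin\alpha]\,\mathrm{ham}(\tau,\theta)=\sum_{i,a}\ \sum_{l\le\lambda}\ \sum_{o\in\{0,1\}}[u_i=a,\ \theta_l=o]\cdot[j=i-1,\ a\notin\alpha,\ \tau_l\ne o].$$

The second factors are taken to be $0$ for the root. To multiply a term by $M(c)$, repeat it for $i'=1,\dots,(t+1)(\Delta+1)$ with the extra factor $[i'\le M(c)]$. This proves (4).

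Put $\ell=\lceil\log|X|\rceil$. We include $\ell$ further terms in which $\xi_i=0$ and the $\chi_i$ spell out an index of $c$. They serve only to keep the candidates distinct.

*Observations.* The variables form four blocks.

1. The *cost block* has two variables for each term of (4). Both twins of $x$ have the values $(\xi_i(x),0)$, and a candidate $c$ has $(1-\chi_i(c),\chi_i(c))$. These pairs are at distance $1-\xi_i(x)+2\xi_i(x)\chi_i(c)$.
2. The *class block* is one variable, equal to the class of the example.
3. The *cluster block* has $2r$ variables. It is $1^r0^r$ for positive candidates, $0^r1^r$ for negative candidates, and $0^{2r}$ for twins.
4. The *identity block* is defined next.

The first three blocks have $s=4r+1$ variables in total. Let $W$ be the least power of two exceeding $s+6\ell$. Give the sites distinct polynomials of degree less than $\ell$ over the field with $W$ elements. Let $E(x)\in\{0,1\}^{W^2}$ be the indicator of the graph of the polynomial of $x$. Each $E(x)$ has $W$ ones, and two of them share fewer than $\ell$ ones. The identity block has $3W^2$ variables, and equals

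$$(E(x),E(x),0)\ \text{for }x^+,\qquad(E(x),E(x),E(x))\ \text{for }x^-,\qquad(0,0,0)\ \text{for candidates}.$$

The bounds on $n$ and on the running time follow.

*Distances.* In the table below, each true distance lies between the entry minus $6\ell$ and the entry plus $s$. In the rows of $x^+$ and $x^-$, the last two columns refer to sites other than $x$.

| From | its twin | a candidate | a positive twin | a negative twin |
|---|---|---|---|---|
| $x^+$ | $W$ | $2W$ | $4W$ | $5W$ |
| $x^-$ | $W$ | $3W$ | $5W$ | $6W$ |
| a candidate | – | $0$ | $2W$ | $3W$ |

Since $W>s+6\ell$, true distances increase strictly from column to column in each row. Two candidates are at distance at most $2r$ if they have the same class, and at least $2r+1$ otherwise. Finally, for a twin $x^y$ of class $y$ and a candidate $c$,

$$\mathrm{dist}(x^y,c)=\omega(x^y)+2\pi(x,c)+[\text{the class of }c\text{ is not }y], \tag{5}$$

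where $\omega(x^y)$ does not depend on $c$. In particular, no example is equidistant from two examples of opposite classes. For every nonempty $P$ we obtain three facts.

> **(D1)** If $P$ contains candidates of both classes, it classifies all candidates correctly.
>
> **(D2)** If $P$ contains exactly one twin of $x$, it misclassifies the other.
>
> **(D3)** If $P$ contains neither twin of $x$, it classifies both correctly if and only if the least cost at $x$ among the candidates of $P$ is attained by both classes.

The first two are immediate. For (D3), suppose first that $P$ contains no candidate. Both twins are then classified positive if $P$ contains a positive example, and negative otherwise, so one of them is wrong. Suppose now that $P$ contains a candidate. Let $\pi_+$ and $\pi_-$ be the least costs at $x$ of its positive and negative candidates, with value $\infty$ if there are none. By (5), $x^+$ is correct exactly when $\pi_+\le\pi_-$, and $x^-$ is correct exactly when $\pi_-\le\pi_+$.

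*Proof of 1.* For each test $\tau$, choose a view $\alpha_\tau$ inside the cover. Let $H=\bigcup_\tau\alpha_\tau$, so that $|H|\le k$. Let $P$ consist of:

- the root;
- the candidates $(v,\tau,\alpha_\tau)$, for all $0\le j<t$, $v\in H^j$ and $\tau\in T$;
- both twins of every site whose path lies in $H^t$.

Then

$$|P|\le1+|T|\sum_{j<t}k^j+2k^t|T|B^2\le3k^t|T|B^2.$$

The candidates are classified correctly by (D1), and so are the twins in $P$.

Take a site with test $\theta$ and path $u\notin H^t$. Let $p<t$ be the length of the longest prefix of $u$ whose entries all lie in $H$. Since $u_{p+1}\notin H$, no candidate of $P$ matches with depth greater than $p$.

The candidate $((u_1,\dots,u_p),\theta,\alpha_\theta)$ belongs to $P$, has level $p$, and matches with depth $p$. Some candidate of $P$ of level $p-1$ also matches with depth $p$. If $p=0$ it is the root. If $p\ge1$ it is $((u_1,\dots,u_{p-1}),\tau,\alpha_\tau)$, for any $\tau$ with $u_p\in\alpha_\tau$. These two candidates have opposite classes and attain the least cost, $t-p$. By (D3), both twins are correct.

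*Proof of 2.* Fix $P$. Call a site *saved* if $P$ contains neither of its twins and classifies both correctly. For each $v\in U^j$ with $j<t$, put

$$S_v=\bigcup\{\alpha:(v,\tau,\alpha)\in P\text{ for some }\tau\}.$$

Let $x$ be a saved site with path $u$ and test $\theta$. By (D3) and (C), there is $p<t$ such that the least cost at $x$ is $t-p$, and $P$ contains a candidate $(v,\theta,\alpha)$ with $v=(u_1,\dots,u_p)$. In particular, $S_v$ satisfies $\theta$. Moreover $u_{p+1}\notin S_v$. Indeed, a candidate $(v,\tau',\alpha')\in P$ with $u_{p+1}\in\alpha'$ would match with depth $p+1$ and have a smaller cost.

Now draw $x$ uniformly, and fix $p$. Given the prefix $v$ of length $p$, the item $u_{p+1}$ and the test $\theta$ are independent and uniform. By (1),

$$\Pr\big(u_{p+1}\notin S_v\text{ and }S_v\text{ satisfies }\theta\ \big|\ v\big)\le\delta.$$

Summing over the $t$ values of $p$ shows that at most $t\delta|X|$ sites are saved.

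Every site that has a discarded twin and is not saved contributes an error, by (D2) and the definition of saved sites. By (3), at least $N-|P|-\delta|X|$ twins are discarded, and each site has only two twins. Hence

$$\mathrm{err}(P)\ge\frac{N-|P|-\delta|X|}{2}-t\delta|X|\ge\frac{N-|P|}{2}-t\delta N,$$

where the last step uses $|X|\le N/2$. □

The gap is multiplied at each of the $t$ levels, whereas the losses $\delta$ are only added. We can therefore take $t$ large enough to make $B$ negligible. This gives the main theorem.

**Theorem 5.** *For all $\epsilon,\eta\in(0,1)$ there are a constant $C$ and a deterministic reduction with the following properties. It maps each sufficiently long Boolean formula $\phi$, in time $2^{|\phi|^\eta}$, to a two-class sample of $N$ distinct examples over $n\le\log^CN$ Boolean variables, and:*

1. *if $\phi$ is satisfiable, some subset of at most $N^\epsilon$ examples is consistent;*
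2. *if $\phi$ is unsatisfiable, every nonempty subset $P$ has*
$$\mathrm{err}(P)\ge\frac{N-|P|}{2}-\frac{N}{\log N}.$$

*Consequently, unless $NP\subset SUBEXP$, for every $\epsilon\in(0,1)$ there is a $C$ such that no polynomial-time algorithm distinguishes these two cases on samples with $n\le\log^CN$.*

*Proof.* Theorem 1 turns $\phi$ into a 3-CNF formula with at most $m=|\phi|^a$ variables and clauses, for an integer constant $a$. Apply Theorem 4 with $A=\lceil2c_0/\epsilon\rceil$ and an integer $D\ge\max(5,3a/\eta)$. Then apply Lemma 1 with

$$t=\log B=\lceil m^{2/D}\rceil,\qquad k=m^{c_0},\qquad\delta=1/m.$$

For large $m$ we have $\delta\ge1/B$, as the lemma requires.

The size of the sample satisfies $t\le\log N=O(t\log m)$. The running time is $2^{O(t\log m)}$, which is at most $2^{m^{3/D}}\le2^{|\phi|^\eta}$ for large $m$. Also $n=m^{O(A)}$ and $m\le(\log N)^{D/2}$, so $n\le\log^CN$ for a constant $C$.

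If $\phi$ is satisfiable, then for large $m$ there is a consistent subset of size at most

$$3k^tB^3=3(8k)^t\le k^{2t}\le|U|^{\epsilon t}\le N^\epsilon.$$

If $\phi$ is unsatisfiable, part 2 of Lemma 1 applies. Since $D\ge5$,

$$t\delta\log N=O(m^{4/D-1}\log m)=o(1), \tag{6}$$

so $t\delta N\le N/\log N$ for large $m$.

Finally, if $NP\not\subset SUBEXP$, there is $\eta\in(0,1)$ such that SAT cannot be decided in time $2^{O(|\phi|^\eta)}$. Take the constant $C$ for this $\eta$. A polynomial-time algorithm distinguishing the two cases would decide SAT within that time. □

The error of a proposed subset can be computed in polynomial time. So an algorithm which, in case 1, always finds a subset violating the inequality of case 2 would distinguish the cases. This yields the following consequences.

**Corollary 1.** *Assume $NP\not\subset SUBEXP$, and fix $\epsilon,\beta\in(0,1)$. Consider samples that have a consistent subset of size at most $N^\epsilon$. For each of the following tasks, no polynomial-time algorithm performs it on all sufficiently large such samples:*

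1. *select $o(N)$ prototypes which classify a fraction $1/2+\beta$ of the sample correctly;*
2. *discard at least $\beta N$ examples and classify a fraction $1/2+\beta$ of the discarded ones correctly;*
3. *discard more than $2N/\log N$ examples and remain consistent.*

Part 3, applied with a smaller $\epsilon$, shows under the same assumption that Min-NN-PS is not approximable to within $N^{1-\epsilon}$. Since $n\le\log^CN$, it is also not approximable to within $2^{n^\gamma}$ for some $\gamma>0$. This is the order of ratio stated in [NS00, Theorem 8] for a different model of prototype selection.

In these samples, one variable equals the class. After selecting that feature, two prototypes would suffice. The hardness therefore does not come from a complicated target concept.

Voting among several neighbors does not help. In the next statement, samples may contain repeated examples.

**Theorem 6.** *Fix an odd integer $K\ge1$ and $\epsilon\in(0,1)$, and classify by majority among the $K$ nearest prototypes. Unless $NP\subset SUBEXP$, no polynomial-time algorithm distinguishes the following cases for a sample of $N'$ examples:*

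1. *some subset of at most $N'^{\,\epsilon}$ examples classifies the whole sample correctly;*
2. *every subset $P$ with $|P|\ge K$ makes at least $N'/2-K|P|-N'/\log N'$ errors.*

*Proof.* Take the sample of Theorem 5 with $\epsilon/2$ in place of $\epsilon$, and repeat every example $K$ times, so that $N'=KN$. If $\phi$ is satisfiable, keep all copies of the small consistent subset. Every example then has at least $K$ nearest prototypes at the same distance, all of its own class.

Let $\phi$ be unsatisfiable, and fix $P$. Consider a site $x$ such that $P$ contains no copy of either twin. Both twins rank the prototypes in the same way: candidates by increasing cost, then positive twins, then negative twins. The sequences of classes can differ only among candidates of equal cost.

The two votes are therefore equal unless some cost is shared by prototypes of both classes and fewer than $K$ candidates of $P$ have a smaller cost. In that case, (C) gives $p<t$ and a prototype $(v,\theta,\alpha)$ with $v=(u_1,\dots,u_p)$. Moreover, $u_{p+1}$ lies in the views of fewer than $K$ prototypes with first component $v$, counting copies.

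Redefine $S_v$ as the set of items lying in the views of at least $K$ prototypes with first component $v$. Then $u_{p+1}\notin S_v$. At most $K|U|$ prototypes with first component $v$ have a view that is not contained in $S_v$. So $\theta$ is either satisfied by $S_v$ or belongs to a set of at most $K|U|$ tests determined by $v$.

The instance of Theorem 4 has $|T|\ge2^b\ge2m|U|^4$, so $K|U|\le\delta|T|$ for large $m$. By (1), the two votes differ at no more than $2t\delta|X|$ of the sites under consideration.

At most $|P|$ sites have a copy of a twin in $P$. Every other site with equal votes contributes $K$ errors. By (3), $|X|\ge N/(2+\delta)$. The number of errors is thus at least

$$K\big(|X|-|P|-2t\delta|X|\big)\ge N'/2-K|P|-2t\delta N'.$$

By (6), the last term is at most $N'/\log N'$ for large $m$. We conclude as in Theorem 5. □

The reduction of Theorem 5 takes more than polynomial time, and we do not obtain its conclusion from $P\ne NP$ alone. That hypothesis does suffice when the promise $N^\epsilon$ is relaxed to $\epsilon N$.

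**Theorem 7.** *For every $\epsilon\in(0,1/4)$, it is NP-hard to distinguish the following cases for a two-class sample of $N$ examples over $poly(N)$ Boolean variables:*

1. *some subset of at most $\epsilon N$ examples is consistent;*
2. *every nonempty subset $P$ has $\mathrm{err}(P)\ge(N-|P|)/2-\epsilon N$.*

*Proof.* Choose an integer $g$ with $(1-\epsilon/4)^g<\epsilon/2$. Put $J=\lceil2g/\epsilon\rceil$, and choose an integer $L$ with $(1-1/J)^L<\epsilon/2$. Take a graph from Theorem 3 with $\beta=\epsilon/(2L^2)$. A *half-edge* is an edge together with one of its ends.

We build an instance of Min-View-Cover. An item is a sequence of $g$ half-edges together with a vector $z\in\{1,\dots,J\}^\Sigma$. For a vertex $v$ and a label $a$, let $\Gamma(v,a)$ be the set of items which have $z_a=1$ and contain a half-edge at $v$. The tests are the edges. The views of an edge $vv'$ are the sets $\Gamma(v,a)\cup\Gamma(v',a')$, for its allowed pairs $(a,a')$. The instance has polynomially many items, and a polynomial size bound $B\ge1/\epsilon$.

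Suppose a labeling satisfies all edges. The union of its sets $\Gamma(v,a)$ is a cover. Once the half-edges of an item are fixed, membership in this cover requires one of at most $g$ given coordinates of $z$ to equal $1$. So the cover has size at most $k=g|U|/J$.

Suppose instead that every labeling satisfies at most a fraction $\beta$ of the edges. We show that the instance is $\epsilon$-sound. Let $|S|\le(1-\epsilon)|U|$, and put $\Lambda_v=\{a:\Gamma(v,a)\subseteq S\}$. Call $v$ *heavy* if $|\Lambda_v|\ge L$.

If more than a fraction $\epsilon/4$ of the half-edges were at heavy vertices, a uniform item would lie outside $S$ with probability at most

$$(1-\epsilon/4)^g+(1-1/J)^L<\epsilon,$$

a contradiction. So at most a fraction $\epsilon/2$ of the edges have a heavy end.

Now label each vertex $v$ independently by a uniform element of $\Lambda_v$, or arbitrarily if $\Lambda_v$ is empty. An edge with no heavy end whose test is satisfied by $S$ is satisfied by this labeling with probability at least $1/L^2$. Such edges therefore form a fraction at most $\beta L^2=\epsilon/2$. Hence $\mathrm{sat}(S)\le\epsilon$.

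Apply Lemma 1 with $t=1$ and $\delta=\epsilon$. It runs in polynomial time. In the first case it gives a consistent subset of size at most

$$3k|T|B^2\le\frac{3g}{2J}\,N\le\epsilon N.$$

In the second case it gives the stated bound on the error. □
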